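# Estimating the Fixed Point of a Monte Carlo Algorithm a Few Coordinates at a Time: Sharp Limits and an Efficient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Monte Carlo optimization algorithm is usually analyzed one parameter at a time. We ask how many parameters must be examined together in order to locate its fixed point. We consider algorithms in a fixed dimension $d$ whose update averages $N$ independent draws, with a smooth contractive mean and smooth, light-tailed, nondegenerate errors. For every $k<d$, the laws of all traces of $k$ coordinates determine the fixed point with a worst-case error of exact order $N^{-\lceil k/2\rceil}$. Thus single coordinates and pairs guarantee no better order than plain averaging, while triples square its bias. The bound is attained by a polynomial regression in which high-order cumulants are set to zero. For odd $k$ and a run of $t\to\infty$ iterations after burn-in, with $N^{k-2}\ll t\ll N^k$, this estimator is locally asymptotically minimax even among estimators that use all coordinates jointly. The optimal covariance exceeds that of averaging by the factor $\prod_{i=1}^{(k-1)/2}(1+d/(2i))$. The lower bounds concern this class of algorithms as a whole and are not claimed for its EM subclass.

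**Keywords:** MCEM algorithm; Componentwise estimation; Cumulants; Identifiability; Local asymptotic minimaxity.

## 1 Introduction

When the Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) is run with a constant Monte Carlo sample size $N$, its iterates keep fluctuating around the fixed point $\theta^*$ of the exact update map. Averaging removes the fluctuation, but the curvature of the map leaves a bias, typically of order $1/N$. Stochastic optimization with a constant step and batch size behaves similarly (Forneron, 2022).

Most remedies change what is run. Booth and Hobert (1999) and Caffo et al. (2005) increase $N$, and Delyon et al. (1999) use decreasing gains. Richardson–Romberg extrapolation combines runs at different noise levels (Dieuleveut et al., 2020; Huo et al., 2022). Xu et al. (2014) instead keep a single unmodified run, regress each iterate on its predecessor, and solve for the fixed point of the fitted map. For a scalar parameter they show that a local linear fit is consistent at fixed $N$. This is a form of passive root finding; for independent designs see Nazin et al. (1989) and, on the related problem of locating a minimizer, Akhavan et al. (2022).

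For a vector parameter, Xu et al. (2014) fit each coordinate separately, arguing that the marginal fixed points together form the joint one. Section 4.1 shows that this fails even for an MCEM algorithm with an affine update map. One might hope to repair the method by using more lags, by modeling more than the conditional mean, or by combining the analyses of all pairs of coordinates. This raises the question studied here: *how accurately is the fixed point determined by everything that can be learned from $k$ coordinates at a time?* We know of no earlier answer, even for $k=1$.

For smooth contractive algorithms with unbiased updates, we show that the worst-case answer is $N^{-\lceil k/2\rceil}$ whenever $k<d$. The lower bound consists of two algorithms with different fixed points whose $k$-coordinate traces have exactly the same laws. The upper bound comes from an explicit estimator.

We also find the exact efficiency bound for post-processing the full joint run. The covariance attained by averaging (Polyak and Juditsky, 1992) is known to be a local minimax bound in stochastic optimization (Duchi and Ruan, 2021). In our setting it ceases to be attainable once the number $t$ of retained iterations is much larger than $N$. The true bound rises in steps as $t$ passes $N,N^3,N^5,\dots$, and our estimators attain it between the steps.

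Several tools are classical. The order count for cumulants follows James and Mayne (1962). The equivalent kernel of the estimator is a multivariate form of the Gaussian-based kernels of Wand and Schucany (1990). Hiding a sign in a product is the device behind Bernstein's example of pairwise independence.

Section 2 states the results and Section 3 gives a closed-form estimator and standard errors. Section 4 contains two examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology and Theory

Let $Q$ be a Markov kernel on a closed convex set $\mathcal X\subset\mathbb R^d$. The algorithm is

$$X_{s+1}=\frac1N\sum_{i=1}^N Z_{s,i},\tag{2.1}$$

where, given the past, the $Z_{s,i}$ are independent draws from $Q(X_s,\cdot)$. Write

$$m(x)=\int z\,Q(x,dz),\qquad \Lambda(v,x)=\log\int e^{v^T(z-m(x))}Q(x,dz).$$

MCEM for a complete-data exponential family in its mean parametrization has this form, with $Z_{s,i}$ an imputed sufficient statistic and $m$ the EM map. So does minibatch gradient descent with a constant step. The kernel $Q$ is treated as unknown.

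For a set $J$ of $k$ coordinates, we call the process $(X_{s,J})_{s\ge0}$ a *$k$-trace*. Its law includes the dependence at all lags. If $k\ge d$, a $k$-trace means the whole run.

### 2.1 Conditions and Long-Run Behavior

Fix any norm $|\cdot|$ on $\mathbb R^d$.

**C1.** The map $m$ is smooth, each of its derivatives is bounded, and $\|Dm(x)\|\le\rho<1$ in operator norm. Its fixed point is $\theta^*$.

**C2.** For some $v_0>0$, $\Lambda$ is smooth on $\{|v|\le v_0\}\times\mathcal X$, and it and each of its partial derivatives are bounded there.

**C3.** The covariance matrix $V$ of $Q(\theta^*,\cdot)$ has all eigenvalues at least $\lambda_0>0$.

**C4.** $E|X_0-\theta^*|^p\le c_pN^{-p/2}$ for every $p\ge1$.

A *class* consists of all algorithms satisfying these conditions with a given list of constants. The kernel may vary with $N$ within a class. Throughout, $d$ and $k$ are fixed, and all $O$ and $O_p$ bounds are uniform over the class. Put

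$$\sigma=N^{-1/2},\qquad U_s=\frac{X_s-\theta^*}{\sigma},\qquad \xi_s=\frac{X_{s+1}-m(X_s)}{\sigma},$$

$$A=Dm(\theta^*),\qquad S=\sum_{n\ge0}A^nV(A^T)^n,\qquad \Gamma=(I-A)^{-1}V(I-A)^{-T}.$$

By C2, each conditional moment of $\xi_s$ is bounded. Since $|U_{s+1}|\le\rho|U_s|+|\xi_s|$, each moment of $U_s$ is bounded uniformly in $s$ and $N$, both under C4 and under any stationary law. The same inequality shows that C4 holds after discarding $O(\log N)$ iterations from a bounded start. A stationary law $\pi$ exists because the chain is tight and, by C2, Feller. We do not need it to be unique.

**Lemma 1.** *Under C1–C3 and any stationary law, the joint cumulants of $(U_0,U_1)$ of order $\ell\ge3$ are $O(\sigma^{\ell-2})$. The mean is $O(\sigma)$, and the covariance is within $O(\sigma)$ of*

$$\begin{pmatrix}S&SA^T\\ AS&S\end{pmatrix}.\tag{2.2}$$

**Lemma 2.** *Under C1–C4, for every polynomial $f$ and integer $R\ge1$,*

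$$\Big\|\frac1t\sum_{s<t}f(U_s,U_{s+1})-E_\pi f(U_0,U_1)\Big\|_{L^2}=O(t^{-1/2}+\sigma^R).$$

### 2.2 What $k$ Coordinates Cannot Reveal

**Theorem 1.** *Let $1\le k<d$ and $0<\rho<1$. There exist a class with this $\rho$ and a constant $c>0$ such that, for every $N\ge1$, the class contains two stationary algorithms with the following properties.*

*(a) Every $k$-trace has the same law under both algorithms.*

*(b) The first coordinates of their fixed points differ by at least $cN^{-\lceil k/2\rceil}$.*

Hence any quantity determined by the laws of the $k$-traces misses one of the two fixed points by at least half this amount. This covers the long-run limit of a continuous function of averages taken along the traces of one run. It also covers, at every run length, the median of any estimator computed from one trace or from traces of independent runs. In particular, no componentwise method is consistent at fixed $N$ throughout the class.

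### 2.3 Regression with Truncated Cumulants

The normal equations of a polynomial regression of degree $k$ involve up to $2k$ coordinates at a time. Lemma 1 allows this number to be halved.

Let $k\ge3$ be odd, and let $\kappa$ be an array indexed like the joint cumulants of orders $1,\dots,2k$ of a pair $(x,y)\in\mathbb R^{2d}$. The formula for moments in terms of cumulants defines a linear functional $\mathcal L_\kappa$ on polynomials of degree at most $2k$. It need not be an expectation. With $b(x)$ the vector of all monomials of degree at most $k$, set

$$m_\kappa(u)=\mathcal L_\kappa[y\,b(x)^T]\;\mathcal L_\kappa[b(x)b(x)^T]^{-1}\,b(u).\tag{2.3}$$

Let $\Theta(\kappa)$ be the fixed point of $m_\kappa$ nearest to $\mathcal L_\kappa[x]$. If this is not uniquely defined, take $\Theta(\kappa)=\mathcal L_\kappa[x]$. The estimator is obtained as follows.

1. Compute the cumulants of orders $1,\dots,k$ of the empirical distribution of $(X_s,X_{s+1})$, $0\le s<t$. Each entry involves at most $k$ coordinates, so it can be computed from one $k$-trace.
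2. Set the cumulants of orders $k+1,\dots,2k$ to zero.
3. Apply $\Theta$ to this array and call the result $\hat\theta_k$.

Let $\hat\theta_1$ be the average of $X_0,\dots,X_{t-1}$. Let $\theta_k$ be the population version of $\hat\theta_k$, with stationary cumulants in place of empirical ones. The procedure does not use the value of $N$.

**Theorem 2.** *Assume C1–C4 and let $k$ be odd. As $N,t\to\infty$,*

$$\theta_k-\theta^*=O\big(N^{-(k+1)/2}\big),\tag{2.4}$$

$$\hat\theta_k-\theta^*=O_p\big((Nt)^{-1/2}+N^{-(k+1)/2}\big).\tag{2.5}$$

*The second bound holds whether the $k$-traces come from one run or from different runs.*

**Corollary 1.** *Let $1\le k<d$. Consider any class containing the class of Theorem 1 and the stationary algorithms with $Q(x,\cdot)=\mathcal N(\theta,I)$, $\theta\in\mathbb R^d$.*

*(a) The supremum of the distance between the fixed points of two stationary algorithms with the same $k$-trace laws is of exact order $N^{-\lceil k/2\rceil}$ as $N\to\infty$.*

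*(b) If each $k$-trace is observed for $t$ steps of its own independent run, the minimax rate in probability, as $N,t\to\infty$, is $(Nt)^{-1/2}+N^{-\lceil k/2\rceil}$.*

The upper bounds are Theorem 2, applied with $k-1$ when $k$ is even. The lower bounds follow from Theorem 1 and, for the term $(Nt)^{-1/2}$, from the normal location model.

### 2.4 Efficiency Relative to the Joint Run

For odd $k$ define

$$\gamma_k=\prod_{i=1}^{(k-1)/2}\Big(1+\frac d{2i}\Big).$$

**Theorem 3.** *Assume C1–C4, let $k$ be odd, and compute $\hat\theta_k$ from one run. Let $N,t\to\infty$ with $t=o(N^k)$. If $A$ and $V$ are fixed or convergent, then, with $\Gamma$ evaluated at their limits,*

$$\sqrt{Nt}\,(\hat\theta_k-\theta^*)\xrightarrow{d}\mathcal N(0,\gamma_k\Gamma).$$

The factor $\gamma_k$ is not caused by the restriction to $k$ coordinates. For long enough runs, every estimator incurs it.

**Theorem 4.** *Fix any kernel $Q$ satisfying C1–C3 and an odd $k$. Let $N,t\to\infty$ with $t/N^{k-2}\to\infty$. There are kernels $Q_{N,h}$, $h\in\mathbb R^d$, with fixed points $\theta^*_{N,h}$ and $Q_{N,0}=Q$, such that the following hold for runs started at the fixed point of $Q$.*

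*(a) For each $h$, the algorithms eventually lie in one class that does not depend on $h$. Their update maps converge to $m$ uniformly, as does each derivative.*

*(b) Let $\varphi\ge0$ be a bounded, continuous, symmetric, quasi-convex loss and let $G\sim\mathcal N(0,\gamma_k\Gamma)$. Every estimator $T_N$ based on all coordinates of $X_0,\dots,X_t$, and even on the individual draws, satisfies*

$$\sup_{H\subset\mathbb R^d\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in H}E_h\,\varphi\big(\sqrt{Nt}\,(T_N-\theta^*_{N,h})\big)\ \ge\ E\varphi(G).$$

*(c) If also $t=o(N^k)$, equality holds for $T_N=\hat\theta_k$.*

| Run length | Coordinates needed together | Optimal covariance, times $Nt$ |
|---|---|---|
| $1\ll t\ll N$ | $1$ | $\Gamma$ |
| $N\ll t\ll N^3$ | $\min(3,d)$ | $\frac{d+2}{2}\,\Gamma$ |
| $N^3\ll t\ll N^5$ | $\min(5,d)$ | $\frac{(d+2)(d+4)}{8}\,\Gamma$ |

Table 1: With the stated number of coordinates, taken from one run, the efficiency bound for the joint run is attained. With fewer, the ambiguity in Corollary 1(a) is of larger order than $(Nt)^{-1/2}$.

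## 3 Computation and Monte Carlo Standard Errors

For $k=3$ no nonlinear equation has to be solved. Regress the vector $X_{s+1}$ on $X_s$ with an intercept. Let $\hat A$ be the slope, $\hat e_s$ the residuals, and $\hat\theta_{LR}$ the fixed point of the fitted affine map. Let $D_s^2$ be the squared Mahalanobis distance of $X_s$ from the mean of $X_0,\dots,X_{t-1}$, using their empirical covariance with divisor $t$. Define

$$\tilde\theta_3=\hat\theta_{LR}-\frac1{2t}(I-\hat A)^{-1}\sum_{s<t}D_s^2\,\hat e_s.\tag{3.1}$$

Expanding $D_s^2\hat e_s$ shows that (3.1) depends only on cumulants of order at most three.

**Proposition 1.** *Under C1–C4, as $N,t\to\infty$, we have $\tilde\theta_3-\hat\theta_3=O_p(N^{-2}+N^{-1/2}t^{-3/2})$. Hence (2.5) for a single run, Theorem 3 and Theorem 4(c) hold for $\tilde\theta_3$ with $k=3$.*

The same regression supplies standard errors for every odd $k$. Put

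$$\hat\Sigma_k=\frac{\gamma_k}{t^2}(I-\hat A)^{-1}\Big(\sum_{s<t}\hat e_s\hat e_s^T\Big)(I-\hat A)^{-T}.$$

Lemmas 1 and 2 give $Nt\,\hat\Sigma_k-\gamma_k\Gamma\to0$ in probability. Under the conditions of Theorem 3, the resulting Wald ellipsoids for $\theta^*$ therefore have asymptotically correct coverage at deterministic run lengths.

## 4 Examples

### 4.1 Example I: An MCEM Algorithm with the Wrong Marginal Fixed Point

Take two independent samples, each with one missing value. The first is $\mathcal N(\mu,1)$ with observed value $0$. The second is Bernoulli$(p)$ with observed values $1,0,0$. The MLE is $(\mu,p)=(0,1/3)$. With $N=1$, MCEM is

$$\mu_{s+1}=\frac{\mu_s+\varepsilon_s}{2},\qquad p_{s+1}=\frac{1+B_s}{4},\qquad \varepsilon_s\sim\mathcal N(0,1),\quad B_s\sim\text{Bernoulli}(p_s).$$

The update is unbiased and its mean is affine, so the stationary mean is exactly the MLE. In stationarity $\mu\sim\mathcal N(0,1/3)$. Independently, $q=p-1/3$ equals $-1/12$ or $1/6$ with probabilities $2/3$ and $1/3$.

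Now record the parameter as $(\mu+p,\,p)$, and let $Y=\mu+q$ be the error in its first coordinate. Then

$$E(Y_{s+1}\mid Y_s=0)=-\tfrac14E(q_s\mid Y_s=0).$$

By Bayes' rule, the last conditional expectation is a positive multiple of $e^{-1/24}-e^{-1/96}\ne0$. The first coordinate of the MLE is therefore not a fixed point of the regression function that a componentwise smoother estimates.

### 4.2 Example II: Identical Traces with Additive Errors

Let $\eta_s,\eta_s',\eta_s''$ be independent $\mathcal N(0,1/N)$ variables, and consider the two stationary chains

$$x_{s+1}=\eta_s,\qquad y_{s+1}=\pm\epsilon(\cos x_s-\cos\eta_s')+\eta_s''.$$

After centering, their errors are additive and i.i.d., as in the model of Xu et al. (2014). Exchanging $x_s$ and $\eta_s'$ shows that the law of the $y$-trace does not depend on the sign, and clearly neither does that of the $x$-trace. Yet the fixed points have $y^*=\pm\epsilon(1-e^{-1/(2N)})$.

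This is the idea of Theorem 1 for $k=1$. For larger $k$ we use a factor of size $1/N$ whose sign can be seen only by observing *two* input coordinates together, and we multiply such factors.

## 5 Conclusions and Extensions

Under C1–C4, componentwise analysis is fully efficient while $t\ll N$. For $t\gg N$, neither single coordinates nor, when $d\ge3$, pairs suffice in the worst case. The correction (3.1) is then efficient as long as $t\ll N^3$.

The upper bounds apply to MCEM whenever it has the form (2.1) and satisfies C1–C4. The lower bounds range over general kernels, and we have not shown that they persist among exact EM imputation kernels or gradient maps. They also assume that only one value of $N$ is run, and Theorem 4 gives the estimator no access to a discarded burn-in. All results hold $d$ fixed. The growth of $\gamma_k$ with $d$ suggests that the case of many nuisance parameters needs a separate analysis.

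## Appendix

### A.1 Proofs of Lemmas 1 and 2

Given $U_0=u$, the conditional cumulant of $U_1$ of order $a$ is $\sigma^{a-2}C_a(\theta^*+\sigma u)$, where $C_1=m-\theta^*$ and $C_a=\partial_v^a\Lambda(0,\cdot)$ for $a\ge2$. By Taylor's theorem, for any $R$ each entry is, up to an error $O(\sigma^R(1+|u|)^{R+1})$, a finite sum of terms

$$\sigma^{a+n-2}\times(\text{bounded coefficient})\times(\text{monomial of degree }n\text{ in }u).\tag{A.1.1}$$

Call $a+n-2$ the *weight* of the term. Since $C_1(\theta^*)=0$, weights are nonnegative. The terms of weight zero are $Au$ for $a=1$ and $V$ for $a=2$.

*Proof of Lemma 1.* By C1, each $I-A^{\otimes\ell}$ has a bounded inverse. From (A.1.1),

$$EU_1=A\,EU_0+O(\sigma),\qquad EU_1U_0^T=A\,EU_0U_0^T+O(\sigma),$$

$$EU_1U_1^T=A(EU_0U_0^T)A^T+V+O(\sigma).$$

Stationarity now gives the claims about the mean and covariance.

Let $\kappa_\ell$ be the order-$\ell$ cumulant tensor of $U_0$. We prove by induction on $r$ that

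$$\kappa_\ell=O(\sigma^{\min(\ell-2,r)})\quad\text{for all }\ell\ge3.\tag{A.1.2}$$

The case $r=0$ holds because moments are bounded. Assume (A.1.2) for $r$.

By Brillinger (1969), a joint cumulant of $\ell$ coordinates of $U_1$ is the sum, over partitions of these coordinates, of the joint cumulant of the conditional cumulants of the parts. Insert (A.1.1) with $R=\ell$. The remainders contribute $O(\sigma^\ell)$ by Hölder's inequality. Every other term is a bounded multiple of $\sigma^w$ times a joint cumulant of $p$ monomials in $U_0$ of total degree $n$, where the total weight is

$$w=\ell+n-2p.$$

If one of the monomials is constant, the term vanishes unless $p=1$, in which case $w=\ell-2$. In particular, the terms with $w=0$ sum to $A^{\otimes\ell}\kappa_\ell$.

For the remaining terms we use the formula of Leonov and Shiryaev (1959). It writes the joint cumulant of $p$ monomials as a sum, over connected partitions of their $n$ factors, of the product of the cumulants of the blocks. Here a partition is connected if the bipartite multigraph with a vertex for each monomial, a vertex for each block and an edge for each factor is connected. If the blocks have sizes $n_1,\dots,n_q$, connectedness gives $n\ge p+q-1$, so

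$$w+\sum_{i=1}^q(n_i-2)=\ell+2(n-p-q)\ge\ell-2.\tag{A.1.3}$$

If every $n_i\le r+2$, each block contributes $O(\sigma^{n_i-2})$; for $n_i\le2$ this follows from boundedness. The term is then $O(\sigma^{\ell-2})$ by (A.1.3). Otherwise one block contributes $O(\sigma^r)$ and the rest are bounded, so a term with $w\ge1$ is $O(\sigma^{r+1})$. By stationarity,

$$(I-A^{\otimes\ell})\kappa_\ell=O(\sigma^{\min(\ell-2,r+1)}).$$

This completes the induction, and hence $\kappa_\ell=O(\sigma^{\ell-2})$.

The same expansion applies to mixed cumulants of $(U_0,U_1)$. A coordinate of $U_0$ contributes a term with $a=n=1$ when it forms a part by itself, and it makes any larger conditional cumulant vanish. Now (A.1.3) bounds every term by $O(\sigma^{\ell-2})$. □

*Proof of Lemma 2.* Write $\simeq$ for equality up to $O(\sigma^R(1+|u|)^C)$ for some $C$. All polynomials below have bounded degrees and coefficients. Let $P$ be the transition operator of $U_s$, and let $P_0$ be that of $u\mapsto Au+\mathcal N(0,V)$. Moments are polynomials in cumulants, so (A.1.1) shows that for each polynomial $g$ we have $Pg\simeq P_0g+\sigma\tilde g$ with $\tilde g$ a polynomial. Likewise $E[f(U_0,U_1)\mid U_0=u]\simeq f_0(u)$ for a polynomial $f_0$.

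The operator $P_0$ does not raise degrees, and it acts on the leading homogeneous part by the substitution $u\mapsto Au$. Hence $I-P_0$ has a bounded inverse on polynomials of any bounded degree, modulo constants. We may therefore write

$$f_0=c'+(I-P_0)g_0\simeq c'+(I-P)g_0+\sigma f_1.$$

Repeating this with $f_1$, and so on, $R$ times gives $f_0\simeq c+(I-P)g$. Thus

$$f(U_s,U_{s+1})=c+g(U_s)-g(U_{s+1})+M_s+O_{L^2}(\sigma^R),$$

where the $M_s$ are martingale differences bounded in $L^2$. Taking stationary expectations shows that $c=E_\pi f+O(\sigma^R)$. Averaging over $s$ proves the lemma. □

### A.2 Proof of Theorem 1

It suffices to take $d=k+1$, since further coordinates can be given independent standard normal draws. The state is $(y,x)\in\mathbb R\times\mathbb R^k$.

*Step 1: a hidden sign.* Let $W\sim\mathcal N(0,I_{2k}/N)$. Divide its entries into $\lfloor k/2\rfloor$ quadruples and, if $k$ is odd, one pair.

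- For a quadruple, record $w_1+w_3$ and $w_1+w_4$, and define the factor $\frac14(\cos w_1+\cos w_2-\cos w_3-\cos w_4)$.
- For the pair, record $w_1$, and define the factor $\frac12(\cos w_1-\cos w_2)$.

Write $LW\in\mathbb R^k$ for the recorded values and $F(W)\in[-1,1]$ for the product of the $\lceil k/2\rceil$ factors. They have the following property.

(∗) *For each coordinate of $LW$, some permutation of the entries of $W$ preserves all the other coordinates of $LW$ and changes the sign of $F$.*

Indeed, within a quadruple, $(1\,3)(2\,4)$ preserves $w_1+w_3$ and $(1\,4)(2\,3)$ preserves $w_1+w_4$, and both reverse the factor. For the pair use $(1\,2)$.

Given $LW=0$, the groups remain independent. In a quadruple, $w_3=w_4=-w_1$ with $w_1\sim\mathcal N(0,1/(3N))$, and the law of $w_2$ is unchanged. The conditional means of the two kinds of factor are therefore

$$\tfrac14\big(e^{-1/(2N)}-e^{-1/(6N)}\big)\qquad\text{and}\qquad\tfrac12\big(1-e^{-1/(2N)}\big).$$

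Consequently, for some $c'>0$ and all $N\ge1$,

$$|E[F(W)\mid LW=0]|\ge c'N^{-\lceil k/2\rceil}.\tag{A.2.1}$$

*Step 2: two chains.* Fix $\epsilon\in(0,1)$, to be chosen independently of $N$. Let $W_s$, $s\in\mathbb Z$, be independent copies of $W$. Independently, let $B_s$ be i.i.d. with probability generating function $(2-z)^{-N}$. Define

$$x_s=LW_s,\qquad Ny_{s+1}=B_s+\text{Poisson}\big(N\{1\pm\epsilon F(W_s)\}\big),$$

with conditionally independent Poisson variables.

A $k$-trace omits one coordinate. If it omits $y$, its law does not involve the sign. If it omits a coordinate of $x$, apply the permutation in (∗) to every $W_s$. This preserves the law of $(W_s)$ and the observed coordinates of $x_s$, and it reverses the sign. This proves (a).

Put $L^+=L^T(LL^T)^{-1}$ and $f(x,\zeta)=F(L^+x+(I-L^+L)\zeta)$, and let $\zeta\sim\mathcal N(0,I_{2k}/N)$. The vector $(I-L^+L)W_s$ is independent of the states up to time $s$. Hence $(y_s,x_s)$ is a stationary Markov chain with mean update

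$$m^\pm(y,x)=\big(2\pm\epsilon Ef(x,\zeta),\ 0\big).$$

Since $f$ is a trigonometric polynomial that does not depend on $N$, C1 holds for small $\epsilon$. The fixed points are $(2\pm\epsilon Ef(0,\zeta),0)$, so (A.2.1) gives (b). It remains to show that the transitions have the form (2.1), with C2 and C3 holding uniformly in $N$.

*Step 3: a uniform analytic bound.* We claim that

$$\Psi(\beta,x)=N^{-1}\log Ee^{N\beta f(x,\zeta)}$$

extends holomorphically to $|\beta|<\beta_0$, $|\operatorname{Im}x|<1$, with $|\Psi|\le C_0|\beta|$, where $\beta_0$ and $C_0$ do not depend on $N$. Norms in this step are Euclidean.

The function $f$ and its first two derivatives are bounded when the imaginary parts of both arguments have norm at most one. For small $\beta_0$, the map $\zeta\mapsto\beta\nabla_\zeta f(x,\zeta)$ is thus a contraction of the complex unit ball. Its fixed point $\zeta_*$ is holomorphic in $(\beta,x)$, is $O(|\beta|)$, and is real for real arguments. Shifting the Gaussian integral by $\zeta_*$, which Cauchy's theorem permits, gives

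$$Ee^{N\beta f(x,\zeta)}=\exp\big\{N\big(\beta f(x,\zeta_*)-\tfrac12\zeta_*^T\zeta_*\big)\big\}\;Ee^{N\beta r(\zeta)},$$

where

$$r(\zeta)=f(x,\zeta_*+\zeta)-f(x,\zeta_*)-\zeta^T\nabla_\zeta f(x,\zeta_*).$$

For real $\zeta$ we have $|r(\zeta)|\le C|\zeta|^2$. Since $N|\zeta|^2\sim\chi^2_{2k}$,

$$\big|Ee^{N\beta r(\zeta)}-1\big|\le(1-2C|\beta|)^{-k}-1.$$

This is $O(|\beta|)$, and it is below $1/2$ if $\beta_0$ is small. Taking the principal logarithm of $Ee^{N\beta r(\zeta)}$ proves the claim.

*Step 4: the individual draws.* Given $x_s=x$, the generating function of $Ny_{s+1}$ is the $N$th power of

$$\exp\big\{z-1-\log(2-z)+\Psi(\pm\epsilon(z-1),x)\big\}.\tag{A.2.2}$$

Choose $\epsilon$ so that also $5\epsilon<\min(\beta_0,1/C_0)$. Cauchy's estimate on $|z|=4$, together with $\Psi(0,x)=0$, gives

$$\Psi(\pm\epsilon(z-1),x)=\sum_{i\ge1}\psi_i^\pm(x)(z^i-1),\qquad|\psi_i^\pm(x)|\le4^{-i}\quad(|\operatorname{Im}x|<1).$$

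The coefficients are real for real $x$. Thus (A.2.2) equals $\exp\sum_i\lambda_i^\pm(x)(z^i-1)$, where

$$\lambda_i^\pm(x)=1_{\{i=1\}}+\frac1{i2^i}+\psi_i^\pm(x)>0.$$

This is the generating function of a compound Poisson law. Let $Q^\pm$ be the product of this law and $\mathcal N(0,LL^T)$. The average of $N$ draws from $Q^\pm$ has exactly the transition law of Step 2.

By Cauchy's estimate in $x$, each derivative of $\lambda_i^\pm$ is $O(2^{-i})$ on $\mathbb R^k$, uniformly in $N$. Hence $\sum_i\lambda_i^\pm(x)(e^{iv}-1-iv)$, in which $i$ is the summation index, is bounded together with each derivative for real $|v|\le1/2$. This gives C2. Condition C3 follows from $\lambda_1^\pm>1$ and the invertibility of $LL^T$, and C4 follows from stationarity. □

### A.3 Proof of Theorem 2

For $k=1$ the result is immediate from Lemmas 1 and 2, so let $k\ge3$. The estimator commutes with translation and scalar rescaling, and we work with $U_s$.

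Let $\kappa^0$ be the cumulant array of the centered normal law with covariance (2.2). Its Gram matrix in (2.3) is positive definite, and $m_{\kappa^0}(u)=Au$. For $\kappa$ in a small ball around $\kappa^0$, the map $m_\kappa$ is a contraction of the unit ball. Its fixed point there is close to zero and is therefore $\Theta(\kappa)$. By the implicit function theorem $\Theta$ is smooth, and

$$|\Theta(\kappa)|\le C|m_\kappa(0)|.\tag{A.3.1}$$

The radius of the ball and the derivative bounds are uniform, because $(A,V)$ ranges over a compact set.

Now let $\kappa$ be the true stationary array. By Lemma 1, both $\kappa$ and its truncation $\kappa^{[k]}$ are within $O(\sigma)$ of $\kappa^0$. The regression function $E(U_1\mid U_0=u)$ equals a polynomial of degree $k$ vanishing at zero, plus $O(\sigma^k|u|^{k+1})$. Least squares reproduces the polynomial, so $m_\kappa(0)=O(\sigma^k)$. By (A.3.1), $\Theta(\kappa)=O(\sigma^k)$.

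Split an array into its entries of odd and even order, $(\kappa_o,\kappa_e)$. Replacing $(x,y)$ by $(-x,-y)$ shows that

$$\Theta(-\kappa_o,\kappa_e)=-\Theta(\kappa_o,\kappa_e).\tag{A.3.2}$$

In particular $\Theta(0,\kappa_e)=0$, so $\partial\Theta/\partial\kappa_e=O(|\kappa_o|)$. By Lemma 1, $|\kappa_o|=O(\sigma)$ along the segment from $\kappa$ to $\kappa^{[k]}$. Since $k$ is odd, truncation changes $\kappa_e$ by $O(\sigma^{k-1})$ and $\kappa_o$ by $O(\sigma^k)$. Therefore

$$\Theta(\kappa^{[k]})=\Theta(\kappa)+O(\sigma\cdot\sigma^{k-1})+O(\sigma^k)=O(\sigma^k).$$

Multiplying by $\sigma$ gives (2.4). By Lemma 2, each empirical cumulant is within $O_p(t^{-1/2}+\sigma^k)$ of its stationary value, whichever run it is computed from. Since $\Theta$ is Lipschitz near $\kappa^0$, (2.5) follows. □

### A.4 Proofs of Theorem 3 and Proposition 1

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and put

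$$K(u)=\sum_{|\alpha|\le k}H_\alpha(0)H_\alpha(S^{-1/2}u).$$

For $U\sim\mathcal N(0,S)$, this equals $b(u)^T\{Eb(U)b(U)^T\}^{-1}b(0)$. Hermite polynomials of odd degree vanish at zero, so $K$ has degree $k-1$. In one dimension $H_{2n}(0)^2=\binom{2n}{n}4^{-n}$, which is the coefficient of $z^n$ in $(1-z)^{-1/2}$. It follows that $K(0)$ is the coefficient of $z^{(k-1)/2}$ in $(1-z)^{-d/2-1}$. Hence

$$EK(U)=1,\qquad EK(U)^2=K(0)=\gamma_k.\tag{A.4.1}$$

*Proof of Theorem 3.* First let $k\ge3$. Formula (2.3) reproduces linear functions, so $y$ may be replaced by $y-Ax$ when computing $m_\kappa(0)$. Also $\mathcal L_{\kappa^0}[(y-Ax)b(x)^T]=0$. A perturbation $\dot{\mathcal L}$ of the moments at $\kappa^0$ therefore has first-order effect

$$\dot\Theta=(I-A)^{-1}\dot{\mathcal L}[(y-Ax)K(x)].\tag{A.4.2}$$

The polynomial in brackets has degree $k$, and truncation leaves moments of degree at most $k$ unchanged.

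Regard the estimator as a smooth function of these moments and expand it around their stationary values. The derivative there is within $O(\sigma)$ of (A.4.2), and the empirical moments deviate by $O_p(t^{-1/2}+\sigma^k)$. Next write

$$U_{s+1}-AU_s=\xi_s+\sigma g(U_s)+O(\sigma^k|U_s|^{k+1}),$$

where $g$ is a polynomial with bounded coefficients. Applying Lemma 2 to $gK$ and using (2.4), we obtain

$$\frac{\hat\theta_k-\theta^*}{\sigma}=(I-A)^{-1}\frac1t\sum_{s<t}\xi_sK(U_s)+O_p\big(\sigma^k+\sigma t^{-1/2}+t^{-1}\big).\tag{A.4.3}$$

For $k=1$ we have $K=1$, and (A.4.3) follows by summing $U_{s+1}-AU_s=\xi_s+O(\sigma|U_s|^2)$.

When $t=o(N^k)$, the remainder is $o_p(t^{-1/2})$. The summands are martingale differences with bounded fourth moments and conditional covariances $K(U_s)^2\{V+O(\sigma|U_s|)\}$. By Lemmas 1 and 2 and (A.4.1), the average of these covariances tends to $\gamma_kV$ in probability. The martingale central limit theorem gives

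$$\Delta_N:=t^{-1/2}\sum_{s<t}\xi_sK(U_s)\xrightarrow{d}\mathcal N(0,\gamma_kV),\tag{A.4.4}$$

and the theorem follows. Note that (A.4.4) itself needs only $N,t\to\infty$. □

*Proof of Proposition 1.* An array near $\kappa^0$ that is truncated at order three and has $\kappa_o=0$ belongs to a centered normal law. Let $A'$ be its regression slope and $S'$ its $x$-covariance. Formula (A.4.2) holds at this array, with $A'$ in place of $A$ and with $K(x)=1+d/2-x^TS'^{-1}x/2$.

Perturbing the means changes $\mathcal L[(y-A'x)K(x)]$ at rate $\dot\mu_y-A'\dot\mu_x$. Perturbing the third cumulants changes it at rate $-\frac12\dot{\mathcal L}[(y-A'x)\,x^TS'^{-1}x]$. Thus (3.1), in standardized units, is exactly the linear Taylor polynomial of $\Theta$ in $\kappa_o$, with $\kappa_e$ held at its empirical value. By (A.3.2) there is no quadratic term. The difference is therefore $O_p((\sigma+t^{-1/2})^3)$, and multiplying by $\sigma$ completes the proof. □

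### A.5 Proof of Theorem 4

Let $\chi$ be a smooth compactly supported function equal to one near $\theta^*$, and put

$$v_h(x)=\frac{\sigma}{\sqrt t}\,K\Big(\frac{x-\theta^*}{\sigma}\Big)\chi(x)\,V^{-1}h.$$

Since $K$ has degree $k-1$, the function $v_h$ and each of its derivatives are $O(|h|\sqrt{N^{k-2}/t})=o(1)$, uniformly in $x$. For large $N$ we may therefore define

$$Q_{N,h}(x,dz)=\exp\big\{v_h(x)^T(z-m(x))-\Lambda(v_h(x),x)\big\}\,Q(x,dz).$$

Its mean is $m_h(x)=m(x)+\nabla_v\Lambda(v_h(x),x)$. Its centered cumulant generating function is

$$\Lambda(v+v_h(x),x)-\Lambda(v_h(x),x)-v^T\nabla_v\Lambda(v_h(x),x).$$

Since $\nabla_v\Lambda(0,\cdot)=0$, the difference $m_h-m$ tends to zero uniformly, together with each derivative. Conditions C1–C3 eventually hold with $(1+\rho)/2$, $v_0/2$, $\lambda_0/2$ and derivative bounds that do not depend on $h$.

By (A.4.1), $m_h(\theta^*)-\theta^*=(Nt)^{-1/2}\{\gamma_kh+o(1)\}$. Contraction gives $\theta^*_{N,h}-\theta^*=O((Nt)^{-1/2})$, and $Dm_h=A+o(1)$ on the segment between these points. Hence

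$$\sqrt{Nt}\,(\theta^*_{N,h}-\theta^*)\to\gamma_k(I-A)^{-1}h.\tag{A.5.1}$$

In particular C4 eventually holds for the start $X_0=\theta^*$, which proves (a).

The log likelihood ratio of all the draws, relative to $Q$, is

$$N\sum_{s<t}\big\{\sigma v_h(X_s)^T\xi_s-\Lambda(v_h(X_s),X_s)\big\}.$$

Expand $\Lambda$ to second order in its first argument. Under $Q$, the cubic remainders sum to $O_p(\sigma t^{-1/2})$. Since $|1-\chi(X_s)|\le C\sigma|U_s|$, replacing $\chi$ by one costs $O_p(\sigma)$ in both the martingale term and the quadratic term. The log likelihood ratio is thus

$$h^TV^{-1}\Delta_N-\tfrac12\gamma_k\,h^TV^{-1}h+o_p(1).$$

By (A.4.4), the experiments are locally asymptotically normal with information $\mathcal I=\gamma_kV^{-1}$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments, if the rescaled parameter converges to $Bh$, it bounds the left side of (b) from below by the expected loss under $\mathcal N(0,B\mathcal I^{-1}B^T)$. By (A.5.1), $B=\gamma_k(I-A)^{-1}$, so this covariance is $\gamma_k\Gamma$. This proves (b).

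Finally, for each $h$, the Jacobian and covariance of $Q_{N,h}$ at its fixed point converge to $A$ and $V$. Theorem 3 therefore applies along each sequence $Q_{N,h}$, which proves (c). □
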